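# Universal Sample Sizes for Synchronous TD(0) with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Synchronous TD(0) can diverge on a fixed set of transitions even if they form a stationary on-policy trajectory. We ask when some trajectory length makes this unlikely for *all* linear function approximators with $F$ features. Our main theorem answers the question for an arbitrary class of Markov chains. Such a *universal sample size* exists for every $F$ and every discount factor as soon as it exists for one feature and one discount factor. This happens exactly if no ordering of the states produces records at a positive rate. Neither mixing nor reversibility is required. For reversible chains we also determine the worst-case probability of divergence after $m$ transitions. It has order $(\ln M)^{F-1}/\sqrt M$ with $M=(1-\gamma)m$, and the universal sample size is $2^{\Theta(F)}/(1-\gamma)$.

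## 1 Introduction

The expected update of TD(0) with linear function approximation is stable under the steady-state distribution [13], and it can be unstable under other distributions [1]. Schoknecht and Merke [10] studied repeated synchronous updates on a finite set of transitions. They gave spectral conditions for convergence and found a universal constant learning rate for the residual gradient algorithm with grid-based interpolation. Necessary and sufficient spectral conditions followed in [7, 16]. These results decide whether a given transition set is safe. They do not say how likely it is that a sampled set will be.

Replay of complete episodes is known to be stable [15]. A continuing trajectory can be treated similarly by declaring its last state terminal, as in pathwise least-squares TD [5], but this replaces an observed transition by a fictitious one. For the unmodified data the usual approach is to show that the empirical matrix is close to its expectation [11, 14]. The resulting sample sizes depend on the mixing of the chain and on the distribution of the features. Recent rates that are free of the feature conditioning [4, 6] concern algorithms that use each transition once, with independent or mixing samples. Reversibility has been exploited in the analysis of the expected update [8, 9].

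In this paper we look for a sample size that is universal, as the learning rate in [10] is. It must work for all features, however badly scaled, and for a whole class of chains, however slowly they mix. The empirical matrix then need not resemble its expectation at all. Our main theorem characterises the classes for which such a sample size exists. We add a criterion that can be checked from the transition probabilities, matching upper and lower bounds for reversible chains, and a much smaller sample size for grid-based interpolation. To our knowledge no guarantee of this kind was available for synchronous TD(0).

The analysis controls the leverage of the last state of the trajectory. The standard bound on sums of such leverages [2] needs regularisation and depends on the scale of the features. We bound them by counting records instead.

## 2 A Framework for Synchronous TD(0) on a Trajectory

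A *chain* is a transition matrix $P$ on a finite state space $S$ together with a stationary distribution $\mu>0$. Its time reversal is $\check P(s,s')=\mu(s')P(s',s)/\mu(s)$, and it is *reversible* if $\check P=P$. The basis functions $\Phi_1,\dots,\Phi_F:S\to\mathbb R$ are arbitrary and may be linearly dependent. The feature vector of $s$ is $\varphi(s)\in\mathbb R^F$, and $0<\gamma<1$ is the discount factor.

We sample a trajectory $s_0,\dots,s_m$ with $s_0\sim\mu$ and store its $m$ transitions with rewards $r_t$. Synchronous TD(0) is the iteration

$$w^{n+1}=(I_F+\alpha A)w^n+\alpha b,\qquad A=\sum_{t<m}\varphi(s_t)[\gamma\varphi(s_{t+1})-\varphi(s_t)]^T,\quad b=\sum_{t<m}\varphi(s_t)r_t. \tag{1}$$

We call the trajectory *convergent* if (1) converges for all rewards, all $w^0$ and all $\alpha>0$ with $\alpha\sum_{t<m}\|\varphi(s_t)\|^2\le1$. We call it *divergent* if $A$ has a positive eigenvalue. In that case (1) diverges for every $\alpha>0$ and all $w^0$ outside a hyperplane.

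For a given chain and discount factor let

$$p_F(m)=\sup_{\Phi_1,\dots,\Phi_F}\Pr(\text{the trajectory is not convergent}).$$

All our lower bounds on $p_F(m)$ come from divergent trajectories. A *universal sample size* for a class of chains is a length beyond which $p_F(m)\le\delta$ for every chain in the class.

For $g:S\to\mathbb R$, time $t$ is a *record* if $g(s_t)>g(s_u)$ for all $0\le u<t$. Let $\rho_g(t)$ be the probability of this event, so that $\rho_g(0)=1$. The *record rate* of the chain is

$$\rho(m)=\max_g\frac1m\sum_{t=0}^{m-1}\rho_g(t)\ \ge\ \frac1m .$$

It involves neither features nor a discount factor. Finally, let $\omega(y)=\int_0^1\min\{1,y/x\}\,dx$. This concave function equals $y\ln(e/y)$ for $0<y\le1$.

## 3 Convergence Results

Our main theorem says that a single feature is a complete test for the existence of universal sample sizes.

**Theorem 1** *For an arbitrary class of chains the following are equivalent, where all limits are for $m\to\infty$ and uniform over the class.*

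*(a) $p_F(m)\to0$ for every $F$ and every $\gamma$.*

*(b) $p_1(m)\to0$ for some $\gamma$.*

*(c) $\rho(m)\to0$.*

*More precisely, every chain satisfies $p_1(m)\ge\max_g\rho_g(m)$ for $m\ge1$, and for all integers $1\le m_0\le m_1\le\dots\le m_F$,*

$$p_F(m_F)\le\frac{2\cdot5^F}{(1-\gamma)m_0}+21\sum_{j=1}^F\omega\big(m_{j-1}\,\rho(m_j)\big). \tag{2}$$

All proofs are given in the appendix. The difficulty is that with several features the unstable direction depends on the trajectory, so it does not define an ordering of the states. The proof removes one feature at each of $F$ time scales. It uses the Markov property to turn the remaining trajectory-dependent quantity into a fixed ordering.

Condition (c) can be checked by comparing the future and the past as seen from a state. Let

$$c_K=\min_s\sum_{s'}\min\{P^K(s,s'),\check P^K(s,s')\}$$

be the overlap of the forward and backward distributions at lag $K$.

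**Proposition 1** *For every chain, every $g$ and every $m\ge2$,*

$$\rho_g(m)\le8\Big(\sum_{i\ge0:\ 2^{i+1}\le m}c_{2^i}^2\Big)^{-1/2}.$$

*Hence (a)–(c) hold for every class on which this sum tends to infinity uniformly.*

It is therefore enough that the overlap stays above some positive constant at large lags. Uniformly mixing classes have $c_K\to1$, and reversible chains have $c_K=1$. Section 4 contains a class of neither kind.

For reversible chains we can replace (2) by the exact order. Put

$$\Gamma_F(M)=\frac1{\sqrt M}\sum_{j=0}^{F-1}\frac{(\tfrac12\ln M)^j}{j!},\qquad M\ge1 .$$

This is the probability that a Poisson variable with mean $\frac12\ln M$ is less than $F$, so it decreases in $M$.

**Theorem 2** *Let $p^{\rm rev}_F(m)$ be the supremum of $p_F(m)$ over all reversible chains, and let $M=(1-\gamma)m\ge1$. There is an absolute constant $C$ such that*

$$\frac{2^{-F}}{400}\,\Gamma_F(M)\le p^{\rm rev}_F(m)\le C^F\,\Gamma_F(M).$$

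*Moreover, $p_F^{\rm rev}(m)\ge1/125$ if $M\le2^{F-6}$.*

Since $\Gamma_F(M)\le2^FM^{-1/4}$, the least universal sample size for reversible chains is $2^{\Theta(F)}/(1-\gamma)$ for each fixed $\delta<1/125$. In particular, each additional feature really does cost a new time scale.

The exponential growth disappears for local features. In grid-based linear interpolation the features of a state are its barycentric coordinates in a simplex of a triangulation.

**Proposition 2** *Consider a reversible chain and grid-based linear interpolation over an arbitrary triangulation with $J$ simplices in dimension $d$. For every integer $k\ge1/(1-\gamma)$, iteration (1) converges for all $0<\alpha\le1/m$ with probability at least*

$$1-\frac{Jk}m-C^{d+1}\,\Gamma_{d+1}\big((1-\gamma)k\big).$$

For fixed dimension and confidence, $O(J/(1-\gamma))$ transitions are thus sufficient. Neither this sample size nor the learning rate depends on the chain or on the shapes of the simplices.

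## 4 Counterexample of Tsitsiklis and Van Roy – Revisited

The example in [12] rests on a transition along which a single feature grows. We repeat this transition around a ring. Let $S=\{0,\dots,N-1\}$ with uniform $\mu$, and let $\varphi(s)=\kappa^s$ with $\kappa>m/\gamma$. We let $N\to\infty$ for fixed $m$, so that passages between $N-1$ and $0$ can be ignored. If a transition leads upwards from the highest start state $s$ in the data, then $A\ge\gamma\kappa^{2s+1}-m\kappa^{2s}>0$.

Suppose that the chain steps $+1$ with probability $q$ and $-1$ otherwise. For $q>\frac12$, time $m$ is a record with probability at least $2q-1$, whatever $m$ is. An arbitrarily small drift thus excludes universal sample sizes for small $\delta$. For $q=\frac12$ the record probability is asymptotic to $1/\sqrt{2\pi m}$, in agreement with Theorem 2.

Now let the steps be $+1,0,-2$ with probabilities $\frac12,\frac14,\frac14$. These chains are not reversible, and their mixing times are unbounded in $N$. However, the steps have mean zero, so the local central limit theorem gives $c_K\to1$ uniformly in $N$. By Proposition 1 and Theorem 1 there is a universal sample size for any number of features.

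Finally, return to $q=\frac12$, but draw the $m$ start states independently from $\mu$. The highest of them moves upwards with probability $\frac12$, again for every $m$. Hence no number of independent on-policy transitions is universally safe, although a single long trajectory of the same chain is.

## 5 Conclusions

We have characterised the classes of Markov chains on which a trajectory of universal length makes synchronous TD(0) converge with high probability. The only obstruction is a persistent drift along some ordering of the states, and one feature detects it. For reversible chains we have found the order of the worst-case probability of divergence.

The results assume a stationary start, and they concern convergence rather than the accuracy of the limit. We do not claim that (2) is sharp for general chains, and we have not determined the base of the exponential in the reversible case.

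## Appendix

We extend the stationary chain to all integer times and put $\eta=1-\gamma$. Let $V_j$ be the span of $\Phi_1,\dots,\Phi_j$, with $V_0=\{0\}$. With the convention $0/0=0$ define

$$\|f\|_{a,t}^2=\sum_{u=a}^tf(s_u)^2,\qquad \ell_j(a,t)=\sup_{f\in V_j}\frac{f(s_t)^2}{\|f\|_{a,t}^2},\qquad R_j[a,t]=\min_{f\in\Phi_j+V_{j-1}}\|f\|_{a,t}^2 .$$

The residual $R_j$ does not decrease when the interval is extended, and it does not depend on the order of the states in the interval. The leverage satisfies $\ell_j(0,t+1)\le\ell_j(1,t+1)$. By stationarity, the expectation of a nondecreasing function of $\ell_j(0,t)$ is therefore nonincreasing in $t$. For the same reason $\rho_g(t)$ is nonincreasing.

**Lemma 1** *If $\ell_F(0,m)\le\eta$, the trajectory is convergent.*

**Proof:** For real numbers $f_0,\dots,f_m$ and $d_t=f_t-\gamma f_{t+1}$ we have $2f_td_t=d_t^2+f_t^2-\gamma^2f_{t+1}^2$. Hence

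$$2\sum_{t<m}f_td_t\ge\sum_{t<m}d_t^2+(1-\gamma^2)\sum_{t\le m}f_t^2-f_m^2. \tag{3}$$

Let $W$ be the span of $\varphi(s_0),\dots,\varphi(s_m)$. For $0\ne w\in W$ take $f_t=\varphi(s_t)^Tw$. Since $\eta<1-\gamma^2$, (3) gives $-2w^TAw>\sum d_t^2$. By Cauchy–Schwarz and the condition on $\alpha$, we have $\alpha\|Aw\|^2\le\sum d_t^2$. Thus $I_F+\alpha A$ is a strict contraction on $W$. As $A$ vanishes on $W^\perp$, and both its range and $b$ lie in $W$, the iteration converges. $\square$

**Lemma 2** *Let $0\le a<a'$ and $R_j[a,a']\le R_j[0,a]$. Then there are $x_a,\dots,x_{a'}\ge0$ with sum at most one such that*

$$\ell_j(0,t)\le5x_t+5\ell_{j-1}(a,t)\qquad(a\le t\le a').$$

**Proof:** Let $f^*$ attain $R_j[a,a']$ and put $x_t=f^*(s_t)^2/R_j[a,a']$. Write $f\in V_j$ as $cf^*+\tilde f$ with $\tilde f\in V_{j-1}$. Then

$$\|f\|_{0,t}^2\ge c^2R_j[0,a]\ge\|cf^*\|_{a,a'}^2.$$

It follows that $|cf^*(s_t)|\le\sqrt{x_t}\,\|f\|_{0,t}$ and $\|\tilde f\|_{a,t}\le2\|f\|_{0,t}$. Therefore $|f(s_t)|\le\big(\sqrt{x_t}+2\sqrt{\ell_{j-1}(a,t)}\big)\|f\|_{0,t}$, and Cauchy–Schwarz gives the claim. $\square$

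The next lemma passes from functions of trajectories to orderings of states.

**Lemma 3** *Let $R[a,t]$ be a real function of the sequence $(s_a,\dots,s_t)$ that does not decrease when the sequence is extended at either end. For every chain and all $K,m\ge1$,*

$$\frac1m\sum_{a=0}^{m-1}\Pr\big(R[a,a+K]>R[0,a]\big)\le20\,\omega(K\rho(m)).$$

**Proof:** Let $\tau\ge0$ be geometric with $\Pr(\tau\ge t)=(1-\frac1{2m})^t$, and let $U$ be uniform on $[0,\varepsilon]$. Both are independent of each other and of the chain. The function

$$v(s,r)=\Pr(R[-\tau,0]+U<r\mid s_0=s)$$

is a continuous distribution function in $r$. Fix $0<\delta<1$ and choose $g(s)$ with $v(s,g(s))=\delta$. Put

$$G=R[0,K],\qquad X=v(s_0,g(s_K)),\qquad Y=v(s_0,G).$$

For fixed $r$ let $T$ be the first $t\ge0$ with $g(s_{-t})\ge r$. Then $v(s_{-T},r)\le\delta$ if $T$ is finite, and $R[-\tau,-T]\le R[-\tau,0]$ if $T\le\tau$. The strong Markov property of the reversed chain and the lack of memory of $\tau$ give

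$$v(s,r)\le\Pr(T>\tau\mid s_0=s)+\delta.$$

Given $s_0$, the past is independent of $s_K$, so we may insert $r=g(s_K)$. This yields

$$E(X-\delta)^+\le\Pr\Big(g(s_K)>\max_{0\le t\le\tau}g(s_{-t})\Big)\le K\,E\rho_g(\tau)\le K\rho(m). \tag{4}$$

The second inequality holds because one of the times $1,\dots,K$ must be a record of the sequence started at $-\tau$. The third holds because $\tau$ stochastically dominates the uniform distribution on $\{0,\dots,m-1\}$.

Let $D$ be the event $G<g(s_K)$. If $\tau\ge K$, then $R[K-\tau,K]$ is at least $G$ and at least $R[K-\tau,0]$. Hence

$$\delta=\Pr\big(R[K-\tau,K]+U<g(s_K)\big)\le\Pr(\tau<K)+E[1_DX]\le\frac K{2m}+\delta\Pr(D)+K\rho(m).$$

So $\delta\Pr(D^c)\le\frac32K\rho(m)$. On $D$ we have $Y\le X$, and (4) gives $\delta\Pr(D,\,Y\ge2\delta)\le K\rho(m)$. As $Y$ does not depend on $\delta$, we obtain $\Pr(Y\ge x)\le5K\rho(m)/x$ for $0<x\le1$. Thus $EY\le5\,\omega(K\rho(m))$.

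For $\varepsilon\to0$, $EY$ tends to $\Pr(R[-\tau,0]<G)$. The claim follows from stationarity and $\Pr(\tau=a)\ge1/(4m)$ for $a<m$. $\square$

**Proof of Theorem 1:** Given $g$, replace its values by their ranks $1,2,\dots$ and put $\varphi(s)=\kappa^{3^{g(s)}}$ with $\kappa>m/\gamma$. If $m$ is a record and $y=\max_{t<m}\varphi(s_t)$, then $A\ge\gamma y^3-my^2>0$. Thus $p_1(m)\ge\rho_g(m)$.

To prove (2) put

$$\eta_j=5^{j-F}\eta,\qquad e_j(t)=E\min\{1,\ell_j(0,t)/\eta_j\},\qquad \bar e_j(m)=\frac1m\sum_{t=1}^me_j(t).$$

Apply Lemma 2 to $[a,a+K]$ whenever its hypothesis holds, and average over $t=a+1,\dots,a+K$. Since $e_j$ is nonincreasing,

$$e_j(a+K)\le\Pr\big(R_j[a,a+K]>R_j[0,a]\big)+\frac1{\eta_{j-1}K}+\bar e_{j-1}(K).$$

The average of the left side over $0\le a<m$ is at least $\bar e_j(m)-\min\{1,K/m\}$, and $\min\{1,K/m\}\le\omega(K\rho(m))$. By Lemma 3,

$$\bar e_j(m)\le\bar e_{j-1}(K)+\frac1{\eta_{j-1}K}+21\,\omega(K\rho(m)).$$

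We sum this over $j$ with $(K,m)=(m_{j-1},m_j)$ and use $\bar e_0=0$. Lemma 1 gives $p_F(m_F)\le\sup_\Phi\bar e_F(m_F)$, and (2) follows.

Clearly (a) implies (b). Averaging $\rho_g(t)\le p_1(t)$ over $t$ shows that (b) implies (c). Under (c) we can choose $m_0,\dots,m_{F-1}$ one after another so that all terms of (2) are as small as we wish for all large $m_F$, uniformly over the class. This is (a). $\square$

**Proof of Proposition 1:** Call $t\in\mathbb Z$ *marked* if $g(s_t)>g(s_u)$ for $t-m\le u<t$. Let $a_K$ be the probability that $K$ consecutive times contain a marked one. Then $a_K\ge a_1=\rho_g(m)$.

Fix $K\le m/2$. Let $D_i$ be the event that $(iK,(i+1)K]$ contains a marked time, and let $G_i$ be the maximum of $g(s_t)$ on this interval. Then $D_1$ implies $G_1>G_0$. Put

$$\Delta=a_{2K}-a_K=\Pr(D_0\setminus D_1)=\Pr(D_1\setminus D_0),\qquad f(s)=\Pr(D_0\mid s_K=s).$$

By the Markov property,

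$$E[f(s_K)f(s_{2K})]=E[1_{D_0}f(s_{2K})]\ge E[1_{D_1}f(s_{2K})]-\Delta=E[f(s_K)^2]-\Delta.$$

Hence $E|f(s_K)-f(s_{2K})|\le\sqrt{2\Delta}$.

For $0<\varepsilon\le1$ choose a quantile $h(s)$ with

$$\Pr(G_1<h(s)\mid s_K=s)\le\varepsilon\le\Pr(G_1\le h(s)\mid s_K=s).$$

Then $\varepsilon\Pr(D_0,\,G_0\ge h(s_K))\le\Pr(D_0,\,G_1\le G_0)\le\Delta$. Using this bound shifted by $K$ we get

$$\theta:=\Pr\big(D_0,\,h(s_{2K})\le h(s_K)\big)\le\Pr(D_0\setminus D_1)+\Pr(G_1<h(s_K))+\Pr(D_1,\,G_1\ge h(s_{2K}))\le\Delta+\varepsilon+\frac\Delta\varepsilon .$$

On the other hand, $W(s,s')=\min\{\mu(s)P^K(s,s'),\mu(s')P^K(s',s)\}$ is symmetric with row sums at least $c_K\mu(s)$. Therefore

$$\theta\ge\sum_{h(s')\le h(s)}W(s,s')f(s)\ge\frac12\sum_{s,s'}W(s,s')\min\{f(s),f(s')\}\ge\frac12\big(c_Ka_K-\sqrt{2\Delta}\big).$$

Optimising $\varepsilon$ gives $c_Ka_K\le8\sqrt\Delta$, so $c_K^2\rho_g(m)^2\le64(a_{2K}-a_K)$. The sum over $K=2^i\le m/2$ telescopes. $\square$

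For reversible chains we need a weighted bound on records. Its proof glues two trajectories at their maximum, as in classical fluctuation theory [3], and ends like the usual proof of Carleson's embedding theorem. We write $\|Z\|_p=(E|Z|^p)^{1/p}$.

**Lemma 4** *Let the chain be reversible and let $B_i=(s_{iK},\dots,s_{(i+1)K})$. Let $G$ and $\psi\ge0$ be functions of such blocks, with $G$ invariant under reversal of a block. Call $i\ge0$ a record if $G(B_i)>G(B_l)$ for $0\le l<i$. Then, with $C_0=800$,*

$$\Big\|\sum_{\text{records }i<n}\psi(B_i)\Big\|_3\le C_0\sqrt n\,\|\psi(B_0)\|_3 .$$

**Proof:** Let $\Lambda=2n$ and $z=1-1/\Lambda$, and let $\tau$ be independent of the chain with $\Pr(\tau\ge i)=z^i$. Let $\mathcal R$ be the set of records $i\le\tau$. Write $y_i=s_{iK}$, and write $\Pr_s$ for the chain started in $s$. Let $D_i(r)$ be the event that $G(B_l)<r$ for all $0\le l<i$, and put

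$$h(s,r)=\sum_{i\ge0}z^i\,{\Pr}_s(D_i(r)).$$

This is nondecreasing in $r$. For a block $B$ that starts in $s$ let $h(B)=h(s,G(B))$. Reversing the trajectory before $y_i$ shows that, for every $\chi\ge0$,

$$E\sum_{i\in\mathcal R}\chi(B_i)=E[h(B_0)\chi(B_0)]. \tag{5}$$

For a set $\mathcal E$ of blocks let $\sigma$ be the first record with $B_\sigma\in\mathcal E$, and let $\nu(\mathcal E)=\Pr(\sigma\le\tau)$. We first show that

$$\Pr(B_0\in\mathcal E)\le36\,\Lambda H^{-2}\,\nu(\mathcal E)\qquad\text{if }H\le h\le2H\text{ on }\mathcal E. \tag{6}$$

Put $q(s,r)=\Pr_s(B_0\in\mathcal E,\,G(B_0)\ge r)$ and $Q_i(r)=\sum_{l=0}^iq(y_l,r)$. If $q(s,r)>0$, then $h(s,r)\le2H$. The events $D_l(r)\cap\{G(B_l)\ge r\}$ are disjoint, so

$$\sum_iz^iE_s[1_{D_i(r)}Q_i(r)]=\sum_lz^lE_s[1_{D_l(r)}\,q(y_l,r)\,h(y_l,r)]\le2H.$$

By Markov's inequality,

$$h'(s,r):=\sum_iz^i\,{\Pr}_s\big(D_i(r),\,Q_i(r)\le4\big)\ge h(s,r)-H/2 .$$

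Hence $\frac14H^2\Pr(B_0\in\mathcal E)\le E[1_{\mathcal E}(B_0)\,h'(y_0,G(B_0))^2]$.

Expand the square using two independent trajectories from $y_0$, with $i$ and $k-i$ blocks. Reversing the first and appending the second gives a stationary trajectory with $k$ blocks. The last expectation is therefore at most $\sum_kz^kEW_k$, where

$$W_k=\sum_{i=0}^k\sum_{B\in\mathcal E}{\Pr}_{y_i}(B_0=B)\;1\{D_i(G(B)),\ Q_k(G(B))\le8\}.$$

We bound $W_k$ in two ways. If $r$ is the least value of $G$ on $\mathcal E$ with $Q_k(r)\le8$, then $W_k\le Q_k(r)\le8$. If there is no such value, then $W_k=0$. Also $W_k\le\sum_{i\le k}\xi_i$, where $\xi_i$ is the probability, given $s_0,\dots,s_{iK}$, that $i$ is a record with $B_i\in\mathcal E$. Consequently

$$EW_k\le8\Pr(\sigma\le k)+\sum_{i\le k}E[1_{\sigma\ge i}\,\xi_i]=9\Pr(\sigma\le k).$$

Since $\sum_kz^k\Pr(\sigma\le k)=\Lambda\nu(\mathcal E)$, this proves (6).

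Now split an arbitrary set $\mathcal E$ into the part with $h\le\sqrt\Lambda$ and the parts with $2^l<h/\sqrt\Lambda\le2^{l+1}$, $l\ge0$. For the first part use $\Pr(B_0\in\mathcal E)\le\nu(\mathcal E)$, and for the others use (6). Summing the geometric series gives $E[(h^{3/2}1_{\mathcal E})(B_0)]\le350\,\Lambda^{3/4}\nu(\mathcal E)$. Integration over the level sets of $\chi\ge0$ yields

$$E[(h^{3/2}\chi)(B_0)]\le350\,\Lambda^{3/4}\,E\max_{i\in\mathcal R}\chi(B_i). \tag{7}$$

Let $Z_i=\sum_{l\in\mathcal R,\,l\ge i}\psi(B_l)$, $Z=Z_0$ and $v(B)=E[Z^2\mid B_0=B]$. Let $\mathcal F_i$ be generated by $B_0,\dots,B_i$ and $\min\{\tau,i\}$. The record process starts afresh at a record. So on $\{i\in\mathcal R\}$ we have $v(B_i)=E[Z_i^2\mid\mathcal F_i]\le E[Z^2\mid\mathcal F_i]$, and Doob's maximal inequality gives

$$\big\|\max_{i\in\mathcal R}v(B_i)\big\|_{3/2}\le3\|Z\|_3^2.$$

Telescoping shows that $Z^3\le3\sum_{i\in\mathcal R}\psi(B_i)Z_i^2$. By (5), Hölder's inequality and (7),

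$$EZ^3\le3E[(h\psi v)(B_0)]\le3\|\psi(B_0)\|_3\,\|(hv)(B_0)\|_{3/2}\le9\cdot350^{2/3}\sqrt\Lambda\,\|\psi(B_0)\|_3\,\|Z\|_3^2 .$$

The norm $\|Z\|_3$ is finite, and $\Pr(\tau\ge n-1)\ge\frac12$. The claim follows. $\square$

For the lower bound let $u_k=\binom{2k}k4^{-k}$. By Sparre Andersen's theorem [3, Ch. XII], a random walk with symmetric continuous increments attains its maximum over the times $0,\dots,n$ at time $k$ with probability $u_ku_{n-k}$. Define

$$\pi_0(n)=1_{n=0},\qquad\pi_F(n)=\sum_{k=0}^nu_ku_{n-k}\,\pi_{F-1}(n-k).$$

We say that $(f_0,\dots,f_n)$ has an *$\varepsilon$-peak* if $f_n\ne0$ and $|f_t|\le\varepsilon|f_n|$ for all $t<n$.

**Lemma 5** *For all $F,m\ge1$ and $\varepsilon>0$ there are a symmetric $P$ with uniform $\mu$ and maps $\varphi,\zeta:S\to\mathbb Z^F$ with the following property. For each $n\le m$, the sequence $(\zeta(s_0)^T\varphi(s_t))_{0\le t\le n}$ has an $\varepsilon$-peak with probability at least $\pi_F(n)-\varepsilon$. Moreover,*

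$$\pi_F(n)\ge\max\{2^{-F}\Gamma_F(n+1),\ 1-n2^{-F}\}. \tag{8}$$

**Proof:** We identify residues modulo $N$ with $0,\dots,N-1$. Let $x_t$ be the stationary walk on $\mathbb Z_N$ with steps uniform on $\{-Q,\dots,Q\}$. Take first $Q$ and then $N$ large. For all $k\le n\le m$, the probability that $x_0,\dots,x_n$ has a unique maximum at $k$ is then arbitrarily close to $u_ku_{n-k}$. For $F=1$ we take this walk with $\zeta=1$ and $\varphi(x)=\kappa^x$ for an integer $\kappa>\max\{1,1/\varepsilon\}$.

For the induction step choose $Q$ and $N$ in this way. Then take a chain $s_t$ and maps $\varphi,\zeta$ for $F-1$ features with a small tolerance $\varepsilon'\le\varepsilon/(4Q)$. The new states are triples $(s,x,y)$ with $y\in\mathbb Z_{N'}^{F-1}$. A *kick* adds $\xi\kappa^x\zeta(s)$ to $y$, where $\xi$ is uniform on $\{-Q,\dots,Q\}$. One transition consists of a kick, independent steps of $s$ and $x$, and another kick. Its matrix has the form $P_1P_2P_1$ with symmetric factors, so it is symmetric. Put

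$$\varphi'(s,x,y)=\big(\varphi(s),\ y^T\varphi(s)\big),\qquad\zeta'(s,x,y)=\big(\kappa^x\zeta(s)-y,\ 1\big).$$

As long as $y$ does not wrap around, the new sequence is

$$f_t=\big(y_t-y_0+\kappa^{x_0}\zeta(s_0)\big)^T\varphi(s_t)=\sum_{i=0}^tc_{it}\,\kappa^{x_i}\,\zeta(s_i)^T\varphi(s_t).$$

Here $c_{tt}=\xi_t^-$ and $c_{it}=\xi_i^-+\xi_i^+$ for $i<t$, where $\xi_i^-$ and $\xi_i^+$ belong to the kicks just before and after time $i$, and $\xi_0^-=1$. Except with probability at most $2m/(2Q+1)$, all $|c_{it}|$ lie in $[1,2Q]$.

Suppose in addition that $x_0,\dots,x_n$ has its unique maximum at $k$ and that $(\zeta(s_k)^T\varphi(s_t))_{k\le t\le n}$ has an $\varepsilon'$-peak. These two events are independent. For $\kappa\to\infty$, $\kappa^{-x_k}f_t$ tends to $0$ if $t<k$, and to $c_{kt}\,\zeta(s_k)^T\varphi(s_t)$ if $k\le t\le n$. The limit has an $\varepsilon/2$-peak. There are finitely many realisations of $(s,x,\xi)$, so one large integer $\kappa$ gives an $\varepsilon$-peak in all these cases. Finally, a large $N'$ makes wrapping arbitrarily unlikely. Summing over $k$ completes the induction.

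The weights $u_ku_{n-k}$ form a distribution with mean $n/2$, so $1-\pi_F(n)\le n2^{-F}$ by induction. As $u_k$ decreases, we also have $\pi_F(n)\ge u_n\sum_{k\le n}u_k\pi_{F-1}(k)$. With $\pi_1(n)=u_n$ and $u_0=1$ this gives

$$\pi_F(n)\ge u_n\sum_{0\le k_1\le\dots\le k_{F-1}\le n}\ \prod_iu_{k_i}^2\ \ge\ u_n\sum_{j<F}\frac1{j!}\Big(\sum_{k=1}^nu_k^2\Big)^j.$$

Now (8) follows from $u_k\ge1/(2\sqrt k)$ for $k\ge1$. $\square$

**Proof of Theorem 2:** We begin with the upper bound. Let $K=\lfloor1/\eta\rfloor$, so that $\frac12\le\eta K\le1$. Put

$$L_j[a,a']=\sum_{t=a+1}^{a'}\min\{\eta,\ell_j(a,t)\},\qquad \lambda_{j,n}=2^{-n/2}\,\big\|L_j[0,2^nK]\big\|_3 .$$

The intervals $[i2^kK,(i+1)2^kK]$ have *level* $k$. Such an interval $[a,a']$ is *rising* if $a=0$ or $R_j[a,a']>R_j[0,a]$. A rising interval is a record among the intervals of its level in the sense of Lemma 4, with $G=R_j$.

Starting from $[0,2^nK]$, halve rising intervals of positive level until none is left. A remaining interval of level $0$ contributes at most $\eta K\le1$ to $L_j[0,2^nK]$. Any other remaining interval $[a,a']$ is a non-rising half of a rising interval. By Lemma 2 it contributes at most $5+5L_{j-1}[a,a']$. We apply Lemma 4 on each level, with $\psi=1$ on level $0$ and otherwise with $\psi$ the sum of the latter bound over both halves. This gives

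$$\lambda_{j,n}\le C_0+10C_0\sum_{k=1}^n2^{-k/2}\big(1+2^{(k-1)/2}\lambda_{j-1,k-1}\big)\le C_1\Big(1+\sum_{k<n}\lambda_{j-1,k}\Big)$$

with $C_1=26C_0$. Since $\lambda_{0,n}=0$, induction yields $\lambda_{F,n}\le C_1^F\sum_{i<F}\binom ni$.

Take $n=\lfloor\log_2M\rfloor$. Then $2^nK\le m$, $2^n>M/2$ and $n\le\frac32\ln M$. By monotonicity in $t$,

$$\Pr(\ell_F(0,m)>\eta)\le\frac{E\,L_F[0,2^nK]}{\eta\,2^nK}\le2\cdot2^{-n/2}\lambda_{F,n}\le(3C_1)^F\,\Gamma_F(M). \tag{9}$$

Lemma 1 gives the upper bound with $C=3C_1$.

For the lower bound put $\kappa=4/\gamma$ and $K=2+\lfloor\gamma^2/(16\eta)\rfloor$. Then $1/(16\eta)\le K\le m$. Take the chain of Lemma 5 and add a bit $\sigma$ to its state. In one step the new chain *moves* $s$ according to $P$ with probability $1/(2K)$, *flips* $\sigma$ with probability $1/(2K)$, and otherwise *rests*. Its matrix is symmetric. We use the features $\kappa^\sigma\varphi(s)$.

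Consider three independent events:

- $\sigma_{m-K}=0$. This has probability $\frac12$.
- There are at most $16M$ moves in the first $m-K$ steps. By Markov's inequality this has probability at least $\frac12$.
- The last $K$ steps consist of one move, one later flip and $K-2$ rests. This has probability $\frac18(1-\frac1K)^{K-1}\ge\frac1{8e}$.

Fix $\sigma_0$ and the step types so that all three occur. Let $n$ be the total number of moves, so that $n\le m$ and $n+1\le18M$. Let $i(t)$ count the moves up to time $t$. The successive values $s^{(0)},\dots,s^{(n)}$ of $s$ form a stationary trajectory of $P$. Let $\Psi$ have the rows $\varphi(s^{(i)})^T$, and let $\mathbf e_0,\dots,\mathbf e_n$ be the unit vectors. Then

$$-A=\Psi^TD\Psi,\qquad D=\sum_{t<m}\kappa^{\sigma_t}\mathbf e_{i(t)}\big(\kappa^{\sigma_t}\mathbf e_{i(t)}-\gamma\kappa^{\sigma_{t+1}}\mathbf e_{i(t+1)}\big)^T .$$

The last row of $D$ is $D_{nn}\mathbf e_n^T$, where $D_{nn}\le1-\gamma\kappa+(K-2)\eta\kappa^2\le-2$. If $v\ne0$ and $v_n=0$, then (3) with $f_t=\kappa^{\sigma_t}v_{i(t)}$ gives $v^TDv>0$.

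Let the columns of $U$ be an orthonormal basis of a subspace of $\mathbb R^{n+1}$. The number $\det(U^TDU)$ depends only on the subspace, and it does so continuously. If the subspace contains $\mathbf e_n$, we can take $U=(U'\,|\,\mathbf e_n)$ and obtain

$$\det(U^TDU)=D_{nn}\det(U'^TDU')<0.$$

By compactness, the determinant is also negative for every subspace that contains a vector with an $\varepsilon$-peak, once $\varepsilon$ is small. For given $m$ and $\gamma$ only finitely many matrices $D$ occur, so $\varepsilon$ can be chosen before the chain.

By Lemma 5 the column space of $\Psi$ contains such a vector with probability at least $\pi_F(n)-\varepsilon$. In that case write $\Psi=UT$ with $T$ of full row rank. The nonzero eigenvalues of $-A$ are those of $(U^TDU)\,TT^T$. This real matrix has a negative determinant and hence a negative eigenvalue. So the trajectory is divergent. Letting $\varepsilon\to0$ we obtain

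$$p_F^{\rm rev}(m)\ge\frac1{32e}\,\min_{n+1\le18M}\pi_F(n).$$

Both lower bounds now follow from (8) and $\Gamma_F(18M)\ge\Gamma_F(M)/\sqrt{18}$. They also hold for irreducible aperiodic chains, because a uniform jump with arbitrarily small probability can be added. $\square$

**Proof of Proposition 2:** Assign each state to one simplex that contains it. This partitions $S$ into at most $J$ cells, and on each cell at most $d+1$ basis functions are nonzero.

At most $Jk$ of the times $0,\dots,m$ are preceded by fewer than $k$ visits to their own cell. The probability of this event is nonincreasing in time, so at time $m$ it is at most $Jk/m$.

Condition on the cell of $s_m$. Read backwards from time $m$, the successive visits of the two-sided chain to this cell form a stationary reversible chain. By (9), the leverage of $s_m$ among the last $k+1$ of these visits exceeds $\eta$ with probability at most $C^{d+1}\Gamma_{d+1}(\eta k)$. If these visits all lie in $[0,m]$, this leverage is an upper bound for $\ell_F(0,m)$. Lemma 1 and $\|\varphi(s)\|\le1$ complete the proof. $\square$

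## References

[1] L. C. Baird. Residual algorithms: Reinforcement learning with function approximation. In *Proc. ICML*, 1995.

[2] M. B. Cohen, C. Musco and J. Pachocki. Online row sampling. arXiv:1604.05448, 2016.

[3] W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, second edition, 1971.

[4] Z. Kobeissi and É. Berthier. Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d. samples. arXiv:2606.05967, 2026.

[5] A. Lazaric, M. Ghavamzadeh and R. Munos. Finite-sample analysis of LSTD. In *Proc. ICML*, 2010.

[6] W.-C. Lee and F. Orabona. A single stepsize suffices for unprojected linear TD(0): Simultaneous robust and fast rates via Polyak–Ruppert averaging. arXiv:2606.24981, 2026.

[7] A. Merke and R. Schoknecht. Convergence of synchronous reinforcement learning with linear function approximation. In *Proc. ICML*, 2004.

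[8] Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.

[9] M. Overmars, J. Goseling and R. Boucherie. Convergence of off-policy TD(0) with linear function approximation for reversible Markov chains. arXiv:2510.25514, 2025.

[10] R. Schoknecht and A. Merke. Convergent combinations of reinforcement learning with linear function approximation. In *Advances in Neural Information Processing Systems*, volume 15, pages 1611–1618, 2003.

[11] M. Tagorti and B. Scherrer. Rate of convergence and error bounds for LSTD(λ). arXiv:1405.3229, 2014.

[12] J. N. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22:59–94, 1996.

[13] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42:674–690, 1997.

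[14] S. Tu and B. Recht. Least-squares temporal difference learning for the linear quadratic regulator. In *Proc. ICML*, 2018.

[15] H. van Hasselt, M. Hessel and J. Aslanides. When to use parametric models in reinforcement learning? arXiv:1906.05243, 2019.

[16] Z. Wu, A. Greenwald and R. Parr. A unifying view of linear function approximation in off-policy RL through matrix splitting and preconditioning. arXiv:2501.01774, 2025.
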